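# A SHORT PROOF OF THE SUBSAMPLE BOOTSTRAP EXPANSION FOR A HEAVY-TAILED MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall and Jing (1998) expanded the subsample bootstrap distribution of a mean, almost surely and in probability, for data in the domain of normal attraction of a symmetric stable law with exponent $\alpha\neq1$. We give a short proof of both expansions, with the same remainders. An identity of Bergström reduces the error to one weighted quadratic integral of the empirical characteristic function, and that integral is estimated from bounds at individual frequencies. As in the original proof, we assume Cramér's condition, an integrated Fourier bound on the error of the Edgeworth approximation, and a resample size that exceeds every power of $\log n$ and is $o\{n/(\log n)^2\}$. The additional square-integral condition of Hall and Jing is not needed. An example shows that it cannot replace the integrated bound, which their proof uses but their theorem does not list.

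*Key words and phrases:* Bergström's identity, Edgeworth expansion, empirical characteristic function, $m$ out of $n$ bootstrap, smoothing inequality, stable law.

## 1. Introduction

The bootstrap estimates the distribution of a heavy-tailed mean consistently if the resample size $m$ diverges more slowly than the sample size $n$. The main result of Hall and Jing (1998), their Theorem 2.2, describes the error of this estimator. The bootstrap distribution function equals an Edgeworth approximation, shifted if the resample is centred, plus a term that is linear in the empirical distribution, plus an explicit remainder. Their comparison of bootstrap and asymptotic methods rests on this expansion.

The original proof expands the $m$th power of the empirical characteristic function by the binomial theorem. The resulting bound is exponential in the sampling error, and can be used only where that error is uniformly small. Three ranges of frequencies are therefore treated separately. The middle range requires uniform bounds, obtained by discretization. The low range requires almost sure bounds for four truncated moments of the data. The high range requires an exponential bound for moments of the empirical characteristic function.

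In this paper we show that none of these three arguments is necessary. We write the remainder exactly, and then bound every power of the empirical characteristic function in it by 1. What is left is the squared sampling error multiplied by a nonrandom weight, at all frequencies and for every sample. The same weighted integral also controls the errors due to centring and to the Edgeworth approximation. Its expectation gives the expansion in probability. Bernstein's inequality at a fixed frequency, together with Fubini's theorem, gives the almost sure expansion.

The exact remainder is a case of the identity of Bergström (1951) for convolution powers; see also Bikelis and Galinskis (2008). The use of the smoothing inequality and of Bernstein's inequality in this problem is due to Hall and Jing, whose proof is the only earlier one known to us. First-order theory was developed by Athreya (1987), Arcones and Giné (1989) and Knight (1989), among others. For the $m$ out of $n$ bootstrap in general, including expansions of Hoeffding type, see Bickel, Götze and van Zwet (1997) and Götze and Račkauskas (2001). Our contribution is the reduction to a single integral and the direct estimation of that integral.

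Section 2 states the theorem and discusses its conditions. Complete proofs are given in Section 3.

## 2. Main Results

### 2.1. Setting and conditions

Fix $0<\alpha<2$ with $\alpha\ne1$. Let $Z,Z_1,Z_2,\ldots$ be independent and identically distributed, with characteristic function $\psi$. In the statistical problem these are the observations, less their expectation if $\alpha>1$. Write $G_n$ for the distribution function of $n^{-1/\alpha}\sum_{j\le n}Z_j$. Assume that, for some $a>0$ and all $\epsilon>0$,

$$\lim_{t\to0}|t|^{-\alpha}\{1-\psi(t)\}=a,\qquad \sup_{|t|>\epsilon}|\psi(t)|<1. \tag{2.1}$$

The Edgeworth approximation to $G_n$ is a real function $H_n$ of bounded variation, with $H_n(-\infty)=0$ and Fourier–Stieltjes transform $h_n(t)=\exp(-a|t|^\alpha)\pi_n(t)$. Assume that, for positive constants $C_1,C_2,\xi$ and a positive sequence $\delta_n\to0$,

$$\pi_n(0)=1,\qquad |\pi_n(t)|\le C_2(1+|t|)^{C_1}\quad\text{for all }n\text{ and }t, \tag{2.2}$$

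$$\int_{|t|\le n^\xi}|t|^{-1}\,|\psi(t/n^{1/\alpha})^n-h_n(t)|\,dt=o(\delta_n). \tag{2.3}$$

These are conditions (2.7)–(2.9) of Hall and Jing. As in their theorem, the resample size $m=m(n)$ satisfies

$$mn^{-1}(\log n)^2\to0,\qquad m^{-\epsilon}\log n\to0\quad\text{for all }\epsilon>0. \tag{2.4}$$

### 2.2. Expansion of the bootstrap distribution

Draw $Z_1^\dagger,\ldots,Z_m^\dagger$ at random, with replacement, from $Z_1,\ldots,Z_n$. Put $W=0$ if $\alpha<1$, and $W=m^{1-(1/\alpha)}n^{-1}\sum_{j\le n}Z_j$ if $\alpha>1$. The bootstrap estimator $\widehat G_m$ is the distribution function, given the data, of $m^{-1/\alpha}\sum_{j\le m}Z_j^\dagger-W$. Thus the resample is centred at the sample mean when $\alpha>1$. Define $\widetilde H_m(x)=H_m(x+W)$ and

$$M_m(x)=mn^{-1}\sum_{j=1}^n\{H_m(x-m^{-1/\alpha}Z_j)-EH_m(x-m^{-1/\alpha}Z)\}.$$

Let $c_n$ be positive and increasing, with $\sum_{n\ge2}(nc_n\log n)^{-1}<\infty$, and let $\|\cdot\|$ denote the supremum norm on the real line.

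**Theorem 2.1.** *Assume* (2.1)–(2.4). *Then with probability one,*

$$\|\widehat G_m-\widetilde H_m-M_m\|=o(\delta_m)+\begin{cases}O[mn^{-1}\log n+\{(mn)^{-1}\log n\}^{1/2}]&\text{if }0<\alpha<1,\\[2pt] O[(mn^{-1})^{2-(2/\alpha)}(c_n\log n)^{2/\alpha}+\{(mn)^{-1}\log n\}^{1/2}]&\text{if }1<\alpha<2.\end{cases} \tag{2.5}$$

*Moreover,*

$$\|\widehat G_m-\widetilde H_m-M_m\|=o(\delta_m)+\begin{cases}O_p\{mn^{-1}+(mn)^{-1/2}\}&\text{if }0<\alpha<1,\\[2pt] O_p\{(mn^{-1})^{2-(2/\alpha)}+(mn)^{-1/2}\}&\text{if }1<\alpha<2.\end{cases} \tag{2.6}$$

These are results (2.12) and (2.13) of Hall and Jing, uniformly in $x$.

**Remark 2.1. Comparison of conditions**

Hall and Jing also assume that, for some $\xi,C_3>0$,

$$\int_{|t|\le n^\xi}|t|^{-1}\,|\psi(t/n^{1/\alpha})^n-h_n(t)|^2\exp(C_3|t|^\alpha)\,dt=o(\delta_n^2). \tag{2.7}$$

This is their condition (2.11). They present it as a strengthening of (2.3), and list it in place of (2.3) in their theorem. Their proof uses both conditions: (2.3) at their formula (4.14), and (2.7) in deriving their (4.15). Theorem 2.1 shows that (2.7) may be deleted.

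In fact (2.7) does not imply (2.3), because $|t|^{-1}$ is not integrable at the origin. The following two statements describe what happens if only (2.1), (2.2), (2.4) and (2.7) are assumed.

(i) Results (2.5) and (2.6) hold with the additional remainder $O(\|G_m-H_m\|)$. In particular, they hold unchanged if $H_n$ approximates $G_n$ uniformly to within $o(\delta_n)$.

(ii) Without the additional remainder, both results can fail.

We verify these statements at the end of Section 3. The proof of the theorem does not depend on them.

## 3. Proofs

Throughout, $c$ and $C$ denote positive nonrandom constants, independent of $n$ and $t$, whose values may change. We take $n$ so large that $2\le m\le n$. We use three classical results.

*Esseen's smoothing inequality* (Petrov (1975), p. 109). Let $F$ be a distribution function, and let $L$ be differentiable and of bounded variation, with $L(-\infty)=0$ and $L(\infty)=1$. If $f$ and $\ell$ are their Fourier–Stieltjes transforms then, for an absolute constant $C$ and all $T>0$,

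$$\|F-L\|\le C\int_{|t|\le T}|t|^{-1}|f(t)-\ell(t)|\,dt+C\|L'\|/T.$$

*Bernstein's inequality* (Boucheron, Lugosi and Massart (2013), Section 2.8). If $S$ is a sum of independent real variables with zero means, each bounded in absolute value by $b$, then for $y>0$,

$$P\{|S|>(2y\operatorname{var}S)^{1/2}+by\}\le2e^{-y}.$$

*Lévy's equivalence theorem* (Kallenberg (2002), Theorem 4.18). A series of independent random variables that converges in distribution converges almost surely.

**Proof of Theorem 2.1.** Define the following functions of $t$:

$$\phi=\psi(t/m^{1/\alpha}),\quad \hat\phi=n^{-1}\sum_{j\le n}\exp(itZ_j/m^{1/\alpha}),\quad D=m(\hat\phi-\phi),\quad h=h_m,\quad u=|t|^\alpha\wedge m.$$

By (2.1), both $1-|\psi(t)|$ and $|1-\psi(t)|$ lie between positive multiples of $|t|^\alpha\wedge1$. Hence

$$cu\le m(1-|\phi|)\le m|1-\phi|\le Cu. \tag{3.1}$$

From this and (2.2),

$$|\phi|^{m-1}+(1+|t|)|h|\le Ce^{-cu}. \tag{3.2}$$

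Let $\nu$ be the measure on $[-n,n]$ with density $|t|^{-1}(1+u)^{-2}$, and put

$$Q=\int|D|^2\,d\nu.$$

Splitting the range at $|t|=m^{1/\alpha}$ and using (2.4), we see that

$$\int u\,d\nu\le2\int_0^\infty t^{\alpha-1}(1+t^\alpha)^{-2}\,dt+2m^{-1}\log n\le C. \tag{3.3}$$

*Step (a). For every sample,*

$$\|\widehat G_m-\widetilde H_m-M_m\|\le C\{Q+(m^{-1}+|W|)Q^{1/2}+mn^{-1}\}+o(\delta_m), \tag{3.4}$$

*where the last term is nonrandom.*

We apply the smoothing inequality with $F=\widehat G_m$, $L=\widetilde H_m+M_m$ and $T=n$. The function $L$ has bounded variation and the required limits. By (2.2) and Fourier inversion, $\|H_m'\|\le C$, and so $\|L'\|/T\le Cm/n$. The transforms are $f=e^{-itW}\hat\phi^m$ and $\ell=(e^{-itW}+D)h$. Therefore $e^{itW}(f-\ell)=R_1+R_2+R_3$, where

$$\begin{aligned}R_1&=\hat\phi^m-\phi^m-D\phi^{m-1},\\ R_2&=(1+D)(\phi^m-h),\\ R_3&=D\{\phi^{m-1}(1-\phi)+(1-e^{itW})h\}.\end{aligned}$$

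To bound $R_1$, differentiate the formula $z^m-w^m=(z-w)\sum_{k=0}^{m-1}w^kz^{m-1-k}$ with respect to $w$, and multiply by $z-w$. This gives Bergström's identity,

$$z^m-w^m-m(z-w)w^{m-1}=(z-w)^2\sum_{k=1}^{m-1}kw^{k-1}z^{m-1-k}.$$

If $|z|,|w|\le1$, the last sum has modulus at most $\min\{m^2,(1-|w|)^{-2}\}$. Taking $z=\hat\phi$ and $w=\phi$, and using (3.1), we obtain

$$|R_1|\le C|D|^2(1+u)^{-2}.$$

Since $|1+D|\le2+|D|^2$, it follows from (3.2) that

$$|R_2|\le2|\phi^m-h|+C|D|^2(1+u)^{-2}.$$

Since $|1-e^{itW}|\le|tW|$ and $|t|\le(1+|t|)u^{1/2}$, it follows from (3.1) and (3.2) that

$$|R_3|\le C|D|(m^{-1}u+|W|u^{1/2})e^{-cu}\le C(m^{-1}+|W|)\,|D|\,u^{1/2}(1+u)^{-2}.$$

Divide these three bounds by $|t|$ and integrate over $[-n,n]$. The terms containing $|D|^2$ contribute at most $CQ$. By (3.3) and the Cauchy–Schwarz inequality, $R_3$ contributes at most $C(m^{-1}+|W|)Q^{1/2}$. The nonrandom term $2|\phi^m-h|$ contributes $o(\delta_m)$ on $|t|\le m^\xi$, by (2.3). On the rest of the range, (3.2) and (2.4) give

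$$\int_{m^\xi<|t|\le n}|t|^{-1}|\phi^m-h|\,dt\le C(\log n)\exp\{-cm^{(\alpha\xi)\wedge1}\}=O(n^{-1}). \tag{3.5}$$

This proves (3.4).

*Step (b). We have $Q=O_p(mn^{-1})$, and $Q=O(mn^{-1}\log n)$ with probability one.*

By (3.1),

$$E|D|^2=m^2n^{-1}(1-|\phi|^2)\le Cmn^{-1}u. \tag{3.6}$$

Thus $EQ\le Cm/n$ by (3.3), which proves the first assertion.

For the second, put $r=mn^{-1}\log n$. The real and imaginary parts of $D(t)$ are sums of independent centred variables bounded by $2m/n$. Apply Bernstein's inequality to each, with $y=4\log n$. By (3.6), if $\tau=C(ru+r^2)$ with $C$ sufficiently large, then

$$P\{|D(t)|^2>\tau(t)\}\le4n^{-4}\quad\text{for each }t. \tag{3.7}$$

Let $A=\{t:n^{-2/\alpha}\le|t|\le n\}$, so that $\nu(A)\le C\log n$. Since $|D|\le2m$,

$$Q\le\int_A\tau\,d\nu+V_n,\qquad V_n=\int_{|t|<n^{-2/\alpha}}|D|^2\,d\nu+4m^2\int_AI(|D|^2>\tau)\,d\nu.$$

By (3.3), $\int_A\tau\,d\nu\le C(r+r^2\log n)$. This is $O(r)$, because $r\log n\to0$ by (2.4). By Fubini's theorem, (3.6) and (3.7),

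$$EV_n\le Cmn^{-1}\int_0^{n^{-2/\alpha}}t^{\alpha-1}\,dt+Cm^2n^{-4}\log n\le C(mn^{-1})\,n^{-2}\log n.$$

Hence $\sum_n(n/m)V_n$ has finite expectation, and so $V_n=o(m/n)$ with probability one. The second assertion follows.

*Step (c). Completion*

If $\alpha<1$ then $W=0$, and the theorem follows on substituting Step (b) into (3.4).

Suppose $\alpha>1$. Since $|W|Q^{1/2}\le W^2+Q$, the only new term is

$$W^2=(mn^{-1})^{2-(2/\alpha)}\Big(n^{-1/\alpha}\sum_{j\le n}Z_j\Big)^2.$$

By (2.1), $\psi(t/n^{1/\alpha})^n\to\exp(-a|t|^\alpha)$, so the normalized sum is $O_p(1)$. As $2-(2/\alpha)<1$, this gives (2.6).

For (2.5) we need a case of the strong law of Feller (1946), which can be obtained directly. Put $b_j=(jc_j\log j)^{1/\alpha}$ for $j\ge2$. Then

$$\sum_j|1-\psi(t/b_j)|\le C|t|^\alpha\sum_jb_j^{-\alpha}<\infty,$$

so $\prod_j\psi(t/b_j)$ converges uniformly on bounded intervals. Therefore $\sum_jZ_j/b_j$ converges in distribution, and hence almost surely. By Kronecker's lemma, $\sum_{j\le n}Z_j=o(b_n)$ with probability one, and so

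$$W^2=o\{(mn^{-1})^{2-(2/\alpha)}(c_n\log n)^{2/\alpha}\}.$$

The quantity in braces also dominates $mn^{-1}\log n$, since $2-(2/\alpha)<1<2/\alpha$. This gives (2.5), and completes the proof. ∎

**Proof of statement (i) in Remark 2.1.** Let $k_T$ be the probability density with Fourier transform $(1-|t|/T)_+$. Underlying the smoothing inequality is the bound

$$\|F-L\|\le2\|(F-L)*k_T\|+24\|L'\|/(\pi T),$$

valid under the same conditions (Feller (1971), Section XVI.3, Lemma 1). Take $F,L,T$ as in Step (a), put $\widetilde G_m(x)=G_m(x+W)$, and write

$$F-L=(\widetilde G_m-\widetilde H_m)+(\widehat G_m-\widetilde G_m-M_m).$$

After convolution with $k_T$, the first part has norm at most $\|G_m-H_m\|$. By Fourier inversion, the second has norm at most $\int_{|t|\le n}|t|^{-1}|R_1+R_2'+R_3|\,dt$, where $R_2'=D(\phi^m-h)$. The terms $R_1$ and $R_3$ were bounded without using (2.3). On $|t|\le m^\xi$,

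$$|R_2'|\le|D|^2\exp(-C_3|t|^\alpha)+|\phi^m-h|^2\exp(C_3|t|^\alpha),$$

which contributes at most $CQ+o(\delta_m^2)$, by (2.7). The remaining range contributes $O(m/n)$, by (3.5) and the bound $|D|\le2m$. Thus (3.4) holds with $2\|G_m-H_m\|$ added, and Steps (b) and (c) are unchanged. ∎

**Proof of statement (ii) in Remark 2.1.** Take $\alpha<1$ and $\psi(t)=\exp(-|t|^\alpha)$, so that every $G_n$ equals the stable distribution function $H$. Let $g$ be a smooth probability density supported in $[-2,-1]$. Put $g_n(t)=n^{-1}g(n^{-1}\log t)$ for $t>0$, and $g_n(0)=0$. Then

$$\int_0^\infty t^{-1}g_n(t)\,dt=1,\qquad\int_0^\infty t^{-1}g_n(t)^2\,dt=O(n^{-1}).$$

Define $\delta_n=1/\log(n+1)$ and $\pi_n(t)=1+i\delta_n(\operatorname{sgn}t)\,g_n(|t|)$. The function $\pi_n-1$ is smooth and Hermitian, with compact support not containing the origin, so $H_n$ is real and of bounded variation. Conditions (2.1), (2.2) and (2.7) hold. By inversion,

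$$H_n(x)-H(x)=-\pi^{-1}\delta_n\int_0^\infty t^{-1}g_n(t)\cos(tx)\exp(-t^\alpha)\,dt.$$

Hence $\|H_n\|\le C$ and $H(0)-H_n(0)\sim\delta_n/\pi$.

Let $m=\lfloor n^{1/4}\rfloor$. Whether it is formed from $H_m$ or from $H$, the variable $M_m(0)$ has mean zero and variance $O(m^2/n)$, and so is $o_p(\delta_m)$. Theorem 2.1, applied with $\pi_n\equiv1$, shows that $\widehat G_m(0)=H(0)+o_p(\delta_m)$. Therefore, for the $H_m$ just constructed,

$$\widehat G_m(0)-H_m(0)-M_m(0)=\{\pi^{-1}+o_p(1)\}\,\delta_m.$$

This contradicts both (2.5) and (2.6), whose right-hand sides are here of smaller order than $\delta_m$. ∎

## References

Arcones, M. A. and Giné, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size. *Ann. Inst. H. Poincaré* **25**, 457-481.

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15**, 724-731.

Bergström, H. (1951). On asymptotic expansions of probability functions. *Skand. Aktuarietidskr.* **34**, 1-34.

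Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7**, 1-31.

Bikelis, A. and Galinskis, A. (2008). H. Bergstrom's asymptotic expansions. *Liet. Mat. Rink.* **48/49**, 381-385.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

Feller, W. (1946). A limit theorem for random variables with infinite moments. *Amer. J. Math.* **68**, 257-262.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd edition. Wiley, New York.

Götze, F. and Račkauskas, A. (2001). Adaptive choice of bootstrap sample sizes. In *State of the Art in Probability and Statistics,* IMS Lecture Notes Monogr. Ser. **36**, 286-309.

Hall, P. and Jing, B.-Y. (1998). Comparison of bootstrap and asymptotic approximations to the distribution of a heavy-tailed mean. *Statist. Sinica* **8**, 887-906.

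Kallenberg, O. (2002). *Foundations of Modern Probability,* 2nd edition. Springer, New York.

Knight, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* **17**, 1168-1175.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, New York.
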